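\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\CS}{C_{\Sigma}}
\newcommand{\CG}{C_{\Gamma}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\textbf{A Short Proof of Selection Consistency for Joint Functional Gaussian Graphical Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint functional graphical models describe the conditional dependence among random functions observed in several related subpopulations. Moysidis and Li showed that their one-step estimator recovers each graph with high probability. Their proof, like the standard one for the graphical lasso, expands a matrix inverse in a series and applies Brouwer's fixed point theorem. We replace these steps by one orthogonal projection and one linear inequality. We obtain the same error bound and probability, with the same tuning parameter, and the argument also lowers the required sample size. One factor in the printed sample size bound disagrees with the factor derived in the original proof. We use the derived factor, and show by an example that the printed one is insufficient.
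\end{abstract}

\section{Introduction}

A functional graphical model records which components of a vector of random functions are conditionally dependent. When the subjects come from several groups, as in EEG studies of patients and controls, the graphs are expected to overlap without being equal. \citet{ML} estimate them jointly by combining the functional graphical lasso (fglasso) of \citet{QGJ} with the hierarchical penalty of \citet{GLMZ}. Their main result, Theorem 3 of that paper, bounds the estimation error and shows that each graph is recovered exactly with high probability.

Results of this kind are usually proved by the primal-dual witness method. For linear regression the argument is short, because the optimality conditions on the true support form a linear system \citep{ZY,W}. For the graphical lasso they involve a matrix inverse. \citet{RWRY} therefore solve a problem restricted to the true support, bound a Taylor remainder by a Neumann series, locate the restricted solution by Brouwer's theorem, and verify strict dual feasibility. \citet{QGJ} and \citet{ML} carry out these steps for block matrices. Witness and fixed point arguments also underlie the sharper bounds of \citet{GKNW} and the recent analysis of \citet{X}. \citet{LST} use strong convexity in place of a fixed point, but they work in the Euclidean norm, so their conditions involve the size of the whole support rather than the maximum degree.

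Here we reduce the problem to the linear case. The inverse of a graphical lasso solution differs from the input covariance by at most the penalty \citep{BEA}. After the penalty on the non-edges is lowered, this bounds the error of the fitted covariance $V$ before anything is known about the fitted precision matrix. If $\Sigma$ is the true covariance, the two errors are linked by the identity
\begin{align}\label{secant}
\Sigma\,(V^{-1}-\Sigma^{-1})\,V=\Sigma-V.
\end{align}
We read \eqref{secant} as a linear equation for the precision error, with the positive definite operator $A\mapsto\Sigma AV$. The usual quadratic inequality for the remainder then becomes a linear one, which can be solved directly. No series, fixed point theorem or continuity argument is needed.

Identity \eqref{secant} is classical. Applied to two populations, it is the basis of differential network estimation \citep{ZCL,YXCD}. Our use of irrepresentability follows the linear theory cited above, and the constants are block versions of those of \citet{RWRY}. What we believe to be new is the use of \eqref{secant}, with the fitted covariance of a comparison problem, to prove support recovery. Apart from textbook linear algebra and convexity, we quote only the covariance tail bound of \citet{QGJ}, which the original proof also quotes and which defines two constants in the theorem.

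Section 2 describes the estimator, Section 3 states the theorem, and Section 4 discusses what else the argument gives. The complete proof is in Appendices \ref{app:norms} and \ref{app:proof}. Appendix \ref{app:example} concerns the misprint and is not part of the proof.

\section{Methodology}

\subsection{Functional Graphical Models}

Let $(g_1,\ldots,g_p)$ be a mean zero Gaussian vector of random functions, each with a continuous covariance function and with values in an $M$-dimensional space of square integrable functions. Let $\nu_{j1},\ldots,\nu_{jM}$ be the eigenvalues of the covariance operator of $g_j$. The $pM$ Karhunen-Lo\`eve coefficients have a covariance matrix $\Sigma\succ0$ and a precision matrix $\Omega_0=\Sigma^{-1}$, both partitioned into $M\times M$ blocks. The functions $g_j$ and $g_l$ are independent given the others exactly when $\Omega_{0,jl}=0$ \citep{QGJ}. The graph is thus described by
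\begin{align*}
\cS=\{(j,l):\Omega_{0,jl}\ne0\},
\end{align*}
a set of ordered pairs that contains the diagonal. From $n$ independent observations one computes the estimated principal component scores and their sample covariance matrix $\hat\Sigma$. As usual, the signs of the true and estimated eigenfunctions are aligned.

\subsection{The Joint Estimator}

Suppose there are $K$ subpopulations, with initial precision estimates $\hat\Omega_{(0)}^{(1)},\ldots,\hat\Omega_{(0)}^{(K)}$, such as the separate fglasso estimates. One step of local linear approximation \citep{ZL} turns the hierarchical penalty into a weighted penalty with the symmetric weights
\begin{align}\label{weights}
\tau_{jj}=0,\qquad \tau_{jl}=\frac12\Big(\sum_{k=1}^K\|\hat\Omega^{(k)}_{(0),jl}\|_F\Big)^{-1/2}\quad(j\ne l).
\end{align}
The subpopulations interact only through these weights, so we fix one of them and omit its index. Its estimator $\hat\Omega$ minimizes
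\begin{align}\label{objective}
F(\Omega)=\langle\hat\Sigma,\Omega\rangle-\log\det\Omega+\lambda_n\sum_{j,l}\tau_{jl}\|\Omega_{jl}\|_F
\end{align}
over $\Omega\succ0$, where $\langle A,A'\rangle=\tr(A^{\intercal}A')$. Infinite weights are allowed, with $\infty\cdot0=0$. We write $\hat\cS=\{(j,l):\hat\Omega_{jl}\neq0\}$.

\section{Asymptotics}

Let $d\geq1$ be the maximum degree of the graph, so that a block row of $\Omega_0$ has at most $d+1$ nonzero blocks. All of $M$, $p$ and $d$ may depend on $n$. For a partitioned matrix or vector $A$, put
\begin{align*}
\|A\|_{\max}=\max_{j,l}\|A_{jl}\|_F,\qquad\|A\|_\infty=\max_j\sum_l\|A_{jl}\|_F.
\end{align*}
Let $A_\cS$ be the vector obtained by stacking the blocks $A_{jl}$, $(j,l)\in\cS$, each vectorized by rows. We say that $A$ is \emph{supported on} $\cS$ if $A_{\cS^c}=0$.

Let $\Gamma$ be the matrix of the map $A\mapsto\Sigma A\Sigma$. It is positive definite, and its $M^2\times M^2$ blocks are $\Gamma_{(j,l),(j',l')}=\Sigma_{jj'}\otimes\Sigma_{ll'}$. Set
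\begin{align*}
\CS=\|\Sigma\|_\infty,\qquad\CG=\|\Gamma_{\cS\cS}^{-1}\|_\infty,\qquad\kappa=\|\Gamma_{\cS^c\cS}\Gamma_{\cS\cS}^{-1}\|_\infty,
\end{align*}
with $\kappa=0$ if $\cS^c$ is empty. These are the constants used in Appendix C of \citet{ML}, where $\kappa$ is called $C_{\Gamma^2}$. (Their display (4.1) misplaces the inverse in $\kappa$, and writes $M$ for the block size $M^2$ in $\CG$.) Fix $\gamma>2$. Their two conditions are the following.

\medskip
\begin{condition}\label{cond:eigen}
There are constants $\alpha\geq0$ and $\beta>1$ with $\alpha\beta<1/4$ such that $M\asymp n^\alpha$ and, for every $j$, the eigenvalues $\nu_{jm}$ decrease in $m$, $\nu_{jm}\asymp m^{-\beta}$, and the ratio of $\nu_{jm}$ to each adjacent eigengap is $\mathcal{O}(m)$.
\end{condition}

By Theorem 1 of \citet{QGJ}, under Condition \ref{cond:eigen} there are constants $C_1,C_2>0$ such that each scalar entry of $\hat\Sigma-\Sigma$ satisfies
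\begin{align}\label{tail}
P\big(|\hat\sigma_{uv}-\sigma_{uv}|\geq\delta\big)\leq C_2\exp\big\{-C_1n^{1-2\alpha(1+\beta)}\delta^2\big\},\qquad0<\delta\leq C_1.
\end{align}
We use Condition \ref{cond:eigen} only through \eqref{tail}.

\medskip
\begin{condition}\label{cond:weights}
There are $a_1,a_2>0$ with $a_1>a_2\kappa$ such that each of the events $\{\min_{\cS^c}\tau_{jl}>a_1\}$ and $\{\max_{\cS}\tau_{jl}<a_2\}$ has probability greater than $1-(Mp)^{2-\gamma}$.
\end{condition}

This is a weighted irrepresentability condition. To state the theorem, abbreviate
\begin{gather*}
\delta_n=\sqrt{\frac{\log C_2+\gamma\log(Mp)}{C_1n^{1-2\alpha(1+\beta)}}},\qquad B=1+\frac{2a_2(1+\kappa)}{a_1-a_2\kappa},\\
\rho=\min\left\{\frac1{3\CS d},\frac1{3\CS^3\CG d}\right\}.
\end{gather*}

\medskip
\begin{theorem}[Moysidis and Li]\label{thm:main}
Assume Conditions \ref{cond:eigen} and \ref{cond:weights}, and let
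\begin{align*}
\lambda_n=\frac{2(1+\kappa)M\delta_n}{a_1-a_2\kappa},\qquad\min_{(j,l)\in\cS}\|\Omega_{0,jl}\|_F>\rho.
\end{align*}
If
\begin{align}\label{size}
n^{1-2\alpha(1+\beta)}>\frac{\log[C_2(Mp)^\gamma]}{C_1}\max\left\{\frac1{C_1},\frac{2M\CG B}{\rho},6Md\,\CS^3\CG^2B^2\right\}^2,
\end{align}
then, with probability greater than $1-3(Mp)^{2-\gamma}$, the objective \eqref{objective} has a unique minimizer $\hat\Omega$, and
\begin{enumerate}
\item $\|\hat\Omega-\Omega_0\|_{\max}\leq\rho$,
\item $\hat\cS=\cS$.
\end{enumerate}
\end{theorem}

Bound \eqref{size} is the one derived by \citet{ML}: the three entries of the maximum are the reciprocals of $C_1$, $\delta_1$ and $\delta_2$ in their Appendix C. Their printed statement has $\kappa$ in place of $\CS^3$ in the third entry. This must be corrected, since Appendix \ref{app:example} shows that Theorem \ref{thm:main} is false with that substitution.

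\section{Discussion}

The proof gives more than Theorem \ref{thm:main} asks for. The third entry in \eqref{size} can be replaced by
\begin{align*}
2M(d+1)(1+2\kappa)\CS\CG B^2,
\end{align*}
which is never larger, by Lemma \ref{lem:constants}. When $\kappa$ is bounded, this saves a factor of order $\CS^2\CG$. Also, the particular value of $\rho$ plays no role, so any positive number may be used in its place throughout the theorem.

Lemma \ref{lem:main} is deterministic and applies to any symmetric covariance estimate. For example, take $M=1$, unit off-diagonal weights and $\kappa<1$. The lemma shows that the ordinary graphical lasso with $\lambda_n=2(1+\kappa)\eps/(1-\kappa)$ selects no false edge whenever $\eps>0$ and
\begin{align*}
\|\hat\Sigma-\Sigma\|_{\max}\leq\eps\leq\frac{(1-\kappa)^2}{96(d+1)\CS\CG}.
\end{align*}
As in the original theorem, Condition \ref{cond:weights} is an assumption, and we do not verify it for any particular initial estimator.

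\appendix
\section{Norm inequalities}\label{app:norms}

The Frobenius norm is submultiplicative, so conformably partitioned matrices satisfy $\|AA'\|_\infty\leq\|A\|_\infty\|A'\|_\infty$ and $\|AA'\|_{\max}\leq\|A\|_\infty\|A'\|_{\max}$. Let $X$ be supported on $\cS$, and not necessarily symmetric. Then $(\Sigma X\Sigma)_\cS=\Gamma_{\cS\cS}X_\cS$ and $(\Sigma X\Sigma)_{\cS^c}=\Gamma_{\cS^c\cS}X_\cS$. Hence, for any $pM\times pM$ matrix $E$,
\begin{subequations}
\begin{align}
\|X\|_{\max}&\leq\CG\|(\Sigma X\Sigma)_\cS\|_{\max},\label{n1}\\
\|(\Sigma X\Sigma)_{\cS^c}\|_{\max}&\leq\kappa\,\|(\Sigma X\Sigma)_\cS\|_{\max},\label{n2}\\
\|\Sigma XE\|_{\max}&\leq(d+1)\CS\|X\|_{\max}\|E\|_{\max}.\label{n3}
\end{align}
\end{subequations}
Part (i) of the next lemma serves only to show that a minimizer exists, and part (ii) only to match the constant in \eqref{size}.

\medskip
\begin{lemma}\label{lem:constants}
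(i) $\|\Omega_0\|_\infty\leq\CS\CG$. \quad (ii) $(d+1)(1+2\kappa)\leq3d\,\CS^2\CG$.
\end{lemma}
\begin{proof}
(i) Let $P_j$ project onto the $j$-th block of coordinates. Since $P_j\Omega_0$ is supported on $\cS$, we have $(P_j\Omega_0)_\cS=\Gamma_{\cS\cS}^{-1}(\Sigma P_j)_\cS$. Sum the block norms on both sides. By symmetry, the block column sums of $\Gamma_{\cS\cS}^{-1}$ and $\Sigma$ are at most $\CG$ and $\CS$, so $\sum_l\|\Omega_{0,jl}\|_F\leq\CG\CS$.

(ii) Let $\sigma$ be the smallest diagonal entry of $\Sigma$. Then $\sigma^2$ is a diagonal entry of $\Gamma_{\cS\cS}\succ0$, so the corresponding entry of the inverse is at least $\sigma^{-2}$, and $\CG\sigma^2\geq1$. Each block row sum of $\Gamma$ is at most $\CS^2$. The diagonal block contributes at least $\sigma^2$ and does not appear in $\Gamma_{\cS^c\cS}$. Thus
\begin{align*}
1+\kappa\leq1+(\CS^2-\sigma^2)\CG\leq\CS^2\CG.
\end{align*}
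It remains to check $(d+1)(1+2\kappa)\leq3d(1+\kappa)$. For $d\geq2$ this follows from $2(d+1)\leq3d$. For $d=1$ every component of the graph is complete, so $\Sigma X\Sigma$ is supported on $\cS$ whenever $X$ is, and $\kappa=0$.
\end{proof}

\section{Proving Theorem \ref{thm:main}}\label{app:proof}

\begin{lemma}\label{lem:main}
Let $0<\eps\leq b$ and $t=\kappa(b+\eps)+\eps$. Suppose that
\begin{gather}
\|\hat\Sigma-\Sigma\|_{\max}\leq\eps,\quad\lambda_n\tau_{jl}\leq b-\eps\text{ on }\cS,\quad\lambda_n\tau_{jl}\geq t+\eps\text{ on }\cS^c,\label{event}\\
2(d+1)(1+2\kappa)\CS\CG\,b^2\leq\eps.\label{small}
\end{gather}
Then $F$ has a unique minimizer $\hat\Omega$. It is supported on $\cS$, and $\|\hat\Omega-\Omega_0\|_{\max}\leq\CG(b+\eps)$.
\end{lemma}
\begin{proof}
\emph{Step 1: lower the penalty on the non-edges.} Let $(\bar\Sigma_{jl},w_{jl})$ equal $(\hat\Sigma_{jl},\lambda_n\tau_{jl})$ on $\cS$ and $(\Sigma_{jl},t)$ on $\cS^c$, and define
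\begin{align*}
G(\Omega)=\langle\bar\Sigma,\Omega\rangle-\log\det\Omega+\sum_{j,l}w_{jl}\|\Omega_{jl}\|_F.
\end{align*}
By Lemma \ref{lem:constants}(i) and \eqref{small}, $\|\Omega_0\bar\Sigma-I\|_\infty\leq\CS\CG(d+1)\eps\leq1/2$. A submultiplicative norm bounds the eigenvalues, so those of $\Omega_0\bar\Sigma$ are positive and $\bar\Sigma\succ0$. The strictly convex function $G$ therefore tends to infinity when an eigenvalue of $\Omega$ tends to $0$ or $\infty$, and it has a unique minimizer $\tilde\Omega$.

By \eqref{event} and the Cauchy-Schwarz inequality, $F\geq G$, with equality at matrices supported on $\cS$. So if $\tilde\Omega$ is supported on $\cS$, it is also the unique minimizer of $F$. It suffices to prove the two claims for $\tilde\Omega$.

Put $V=\tilde\Omega^{-1}$ and $E=V-\Sigma$. Optimality says that $V_{jl}-\bar\Sigma_{jl}$ is a subgradient of $w_{jl}\|\cdot\|_F$ at $\tilde\Omega_{jl}$. That is, its norm is at most $w_{jl}$ and its inner product with $\tilde\Omega_{jl}$ is $w_{jl}\|\tilde\Omega_{jl}\|_F$. Since $t\leq(1+2\kappa)b$, this gives
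\begin{gather}
\|E_\cS\|_{\max}\leq b,\qquad\|E\|_{\max}\leq(1+2\kappa)b,\label{kkt1}\\
\langle\tilde\Omega_{jl},E_{jl}\rangle=t\|\tilde\Omega_{jl}\|_F\quad\text{on }\cS^c.\label{kkt2}
\end{gather}

\emph{Step 2: project the error.} The form
\begin{align*}
\langle A,\Sigma A'V\rangle=\langle\Sigma^{1/2}AV^{1/2},\Sigma^{1/2}A'V^{1/2}\rangle
\end{align*}
is an inner product on all $pM\times pM$ matrices. In this inner product, let $X$ be the orthogonal projection of $\tilde\Omega-\Omega_0$ onto the matrices supported on $\cS$, and let $Y=\tilde\Omega-\Omega_0-X$. Orthogonality and \eqref{secant} give
\begin{align}\label{split}
(\Sigma YV)_\cS=0,\qquad\Sigma XV+\Sigma YV=-E.
\end{align}
Write $\Sigma XV=\Sigma X\Sigma+\Sigma XE$ and $r=\|\Sigma XE\|_{\max}$. By \eqref{kkt1} and \eqref{split}, $\|(\Sigma X\Sigma)_\cS\|_{\max}\leq b+r$. Now \eqref{n3}, \eqref{n1}, \eqref{kkt1} and \eqref{small} yield
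\begin{align*}
r\leq(d+1)\CS\cdot\CG(b+r)\cdot(1+2\kappa)b\leq\frac{\eps}{2b}(b+r)\leq\frac{\eps+r}2.
\end{align*}
Hence $r\leq\eps$, and by \eqref{n1} and \eqref{n2},
\begin{align}\label{Xbounds}
\|X\|_{\max}\leq\CG(b+\eps),\qquad\|(\Sigma XV)_{\cS^c}\|_{\max}\leq\kappa(b+\eps)+\eps=t.
\end{align}

\emph{Step 3: the orthogonal part vanishes.} On $\cS^c$ we have $Y_{jl}=\tilde\Omega_{jl}$. By \eqref{split}, \eqref{kkt2} and \eqref{Xbounds},
\begin{align*}
\langle Y,\Sigma YV\rangle=-\sum_{(j,l)\in\cS^c}\big\langle\tilde\Omega_{jl},\,E_{jl}+(\Sigma XV)_{jl}\big\rangle\leq\sum_{(j,l)\in\cS^c}(-t+t)\|\tilde\Omega_{jl}\|_F=0.
\end{align*}
Thus $Y=0$. So $\tilde\Omega=\Omega_0+X$ is supported on $\cS$, and \eqref{Xbounds} gives the error bound.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\eps=M\delta_n$ and $b=B\eps$. The choice of $\lambda_n$ gives $\lambda_na_2=b-\eps$ and $\lambda_na_1=\kappa(b-\eps)+2(1+\kappa)\eps=t+\eps$. Bound \eqref{size} says that
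\begin{align}\label{three}
\delta_n<C_1,\qquad2\CG b<\rho,\qquad6d\,\CS^3\CG^2b^2<\eps.
\end{align}
By the first inequality, \eqref{tail} and a union bound over the $(Mp)^2$ entries, $\|\hat\Sigma-\Sigma\|_{\max}\leq\eps$ except with probability at most $(Mp)^{2-\gamma}$. Together with Condition \ref{cond:weights}, this shows that \eqref{event} holds with probability greater than $1-3(Mp)^{2-\gamma}$. The third inequality and Lemma \ref{lem:constants}(ii) give \eqref{small}.

On the event \eqref{event}, Lemma \ref{lem:main} gives $\hat\cS\subseteq\cS$ and $\|\hat\Omega-\Omega_0\|_{\max}\leq2\CG b<\rho$. Every block of $\Omega_0$ on $\cS$ has norm greater than $\rho$, so the corresponding block of $\hat\Omega$ is nonzero. Hence $\hat\cS=\cS$.
\end{proof}

\section{The printed sample size bound}\label{app:example}

With the printed factor, the last inequality in \eqref{three} becomes
\begin{align}\label{printed}
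6d\,\kappa\,\CG^2b^2<\eps,
\end{align}
which is not invariant under rescaling of the data. We use this to show that \eqref{printed} does not suffice.

\emph{The model.} Take $M=1$, $\alpha=0$, $p=6$ and $\gamma=3$. For independent standard normal $\xi_1,\ldots,\xi_6$, let
\begin{gather*}
x_2=\xi_2,\qquad x_3=\xi_3,\qquad x_1=3x_2+\xi_1,\qquad x_4=3x_3+\xi_4,\\
x_5=(2x_1+2x_2+\xi_5)/8,\qquad x_6=x_2+x_3+\xi_6,
\end{gather*}
and let the scores be $\sqrt s\,x_j$ for a large constant $s>64$. The matrix $s\Omega_0$ has integer entries. Its edges are $12,23,34,15,25,26,36$, with values $1,1,-3,-16,-16,-1,-1$. Thus $d=4$, and the signal condition holds because $\rho\leq1/(12s)$.

If $V^{-1}$ is supported on $\cS$ and node $c$ separates $j$ from $l$, the Schur complement formula gives $V_{jl}=V_{jc}V_{cl}/V_{cc}$ whenever $V_{cc}\neq0$. Differentiate these relations at $V=\Sigma$, with $c=2,3$. For $N=\Sigma X\Sigma$ and $X$ supported on $\cS$, we get
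\begin{gather*}
N_{53}=N_{23},\qquad N_{13}=N_{24}=N_{54}=3N_{23},\qquad N_{14}=9N_{23},\\
N_{16}=N_{12}+3N_{26}-3N_{22},\qquad N_{46}=N_{43}+3N_{36}-3N_{33},\\
N_{56}=N_{52}+N_{26}-N_{22}.
\end{gather*}
These relations and their transposes are the rows of $\Gamma_{\cS^c\cS}\Gamma_{\cS\cS}^{-1}$, so $\kappa=9$.

\emph{The weights.} Put $\eps=\delta_n$ and $\eta=\sqrt{\eps/s}$. Give weight $1/2$ to the edge $34$, weight $1$ to the other edges, and weight $9+11\eta$ to the non-edges. These weights arise from \eqref{weights} with $K=2$ and the true precision matrices as initial values. For this, let the second precision matrix have a dominant diagonal and off-diagonal entries $(2\tau_{jl})^{-2}-|\Omega_{0,jl}|>0$.

Condition \ref{cond:weights} holds surely with $a_2=1+\eta$ and $a_1=9+10\eta$, and then $\lambda_n=20s\eta$. As $n\to\infty$ we have $\eta\to0$, $b\to0$ and $b^2/\eps\to400s$. Since $\CG$ is proportional to $s^{-2}$, we can fix $s$ so that \eqref{printed} and the first two inequalities in \eqref{three} hold for all large $n$.

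\emph{The failure.} Suppose that $\|\hat\Sigma-\Sigma\|_{\max}\leq\eps$ and that both conclusions of the theorem hold. Then $\hat\Omega$ has the signs of $\Omega_0$. For $U=\hat\Omega^{-1}/s$, the optimality conditions on $\cS$ give
\begin{gather*}
U_{12}=3+20\eta+\mathcal{O}(\eta^2),\qquad U_{34}=3-10\eta+\mathcal{O}(\eta^2),\\
U_{23}\geq20\eta-\eta^2,\qquad U_{22},U_{33}=1+\mathcal{O}(\eta^2).
\end{gather*}
Therefore
\begin{align*}
U_{14}=\frac{U_{12}U_{23}U_{34}}{U_{22}U_{33}}\geq180\eta+591\eta^2+\mathcal{O}(\eta^3).
\end{align*}
But $\Sigma_{14}=0$, so the optimality condition at $(1,4)$ requires
\begin{align*}
U_{14}\leq\eta^2+20\eta(9+11\eta)=180\eta+221\eta^2.
\end{align*}
This is a contradiction for large $n$. The two conclusions therefore hold together with probability at most $P(\|\hat\Sigma-\Sigma\|_{\max}>\eps)\leq1/6$, whereas the printed statement would give probability greater than $1/2$.

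\end{document}
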